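# Capacity planning against rational competitors: A constant-factor bound on the cost of protecting market share

Claude

*Autonomous unpublished manuscript*

**Abstract**

A producer that announces a capacity plan exposes it to a competitor who replies after seeing it. We bound the cost of protection in markets where prices are fixed, demands are inelastic, and capacitated plants are assigned to customers at minimum total cost. Assume that the plans on a menu can be merged at subadditive cost and that ties are resolved against the newcomer. For every $\lambda>0$, we prove that some plan holds every plan on the menu to sales of at most $\lambda$ per unit invested, while itself selling at least $\lambda/4.911$ per unit invested. The constant does not depend on the number of plants, customers or periods, and it cannot be lowered below 2. We derive conditions on costs and margins under which a leader can deter every expansion with capacity that earns back its cost. To our knowledge, bounds of this type were known only without capacities; even there, the result improves the best constant for general costs from 6.24 to 4.911. The proof represents plans as subgroups of a finite abelian group. For additive costs, we give a randomized polynomial-time algorithm with a larger absolute constant.

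*Keywords:* Multilevel programming, capacity expansion, rational markets, entry deterrence, undominated sets.

## 1. Introduction

Investments in production capacity are large, discrete and public. A firm that moves first must expect its rival to study the new network and attack the weakest point. Florensa Campo et al. [9] model this situation as a trilevel program: a leader expands, a competitor responds, and the market buys from the available plants at minimum total cost. In their industrial instance, the best plan of the leader leaves the competitor with no reason to expand. This raises a question that no single instance can answer. Can the leader always protect her market, and how much must she invest to do so?

We make three contributions for markets of this kind.

1. When plans can be merged at subadditive cost and ties go against the newcomer, a budget $B$ suffices to hold every plan of cost $b$ on the leader's menu to a fraction $4.911\,b/B$ of the demand. The investment can also be bounded in terms of the leader's own sales.
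2. A secret random plan can be replaced by a public one, a union of independent draws, that is comparably safe against all replies at once.
3. When costs are additive, protective plans can be computed in randomized polynomial time, with a larger constant.

The next subsections place these results in the literature.

### 1.1. Competitive capacity planning

Investment as a barrier to entry is a classical subject in economics [7]. In location theory, the standard leader–follower model is the $(r|p)$-centroid problem of Hakimi [11], which is $\Sigma_2^p$-complete [15]. Its facilities have no capacity limits, so each customer chooses independently of the others.

Garcia-Herreros et al. [10] studied capacity planning in a *rational market*, which solves a transportation problem. The trilevel model [9] adds a reacting competitor, distinguishes three optimistic ways of resolving ties, and provides two exact algorithms. These works compute the best plan for given data. We ask instead what the leader can guarantee for all data.

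### 1.2. Undominated sets

Without capacities, customers behave like voters who rank the plants. A protective plan is then an *undominated* or *approximately stable* committee. The goal is a committee of cost at most $B$ such that no alternative of cost $b$ is preferred by more than a fraction $\gamma b/B$ of the voters.

Building on the stable lotteries of Cheng et al. [6], Jiang, Munagala and Wang [12] proved that a constant $\gamma$ suffices. Charikar et al. [4] improved the constant for unit costs. Song, Nguyen and Lin [17] showed that five candidates suffice for a majority, and a recursive use of their argument gives $\gamma=4.9108\ldots$ for unit costs (see [5]). For general subadditive costs, the best constant that we know of is 6.24, due to Song and Nguyen [16].

| Customers | Costs | Earlier constant | This paper |
|---|---|---|---|
| Independent | Unit | $4.9108\ldots$ [5, 17] | $4.9108\ldots$ |
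| Independent | Subadditive | $6.24$ [16] | $4.9108\ldots$ |
| Coupled by capacities | Subadditive | None known | $4.9108\ldots$ |

Table 1: Upper bounds on $\gamma$

The proofs in [5, 12, 17] give each voter a threshold and choose candidates that meet most thresholds; the recursive versions then continue with the remaining voters. We borrow this outline, which is why the same number appears. Its individual steps are not available in a rational market, where more capacity for the leader can move a customer to the competitor (Example 1).

### 1.3. Solution approach

We replace the individual thresholds by one threshold for the entire market. Plans become subgroups of a finite abelian $p$-group, and sales become ranks of quotient groups. The threshold is another subgroup, which need not correspond to any collection of plants.

Encoding assignment costs as valuations of determinants is standard in the theory of valuated matroids [8, 13]. Extracting one representative subgroup from a family is in the spirit of Bergman and Lenstra [1]. The new ingredients are the threshold inequalities of Section 4 and the accounting of Section 5, which handles unequal costs without rounding losses and charges the investment to the plan's own sales.

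Section 2 describes the model and states the results. Section 3 gives the group representation, and Section 4 develops thresholds. Section 5 proves the main theorem, and Section 6 presents the algorithm. Section 7 contains the consequences for competitive planning, and Section 8 concludes.

## 2. Problem and model description

Let $J$ be a finite set of customers with demands $D_j$, and let $D=\sum_jD_j>0$. Let $E$ be a finite set of *sources*. Source $e$ has capacity $K_e$ and charges customer $j$ the unit price $P_{ej}$, where an infinite price forbids delivery. An outside supplier, denoted $0$, has unlimited capacity and finite prices. All finite data are nonnegative rational numbers.

When the sources in $Y\subseteq E$ are available, the market solves the problem $M(Y)$:

$$
\begin{aligned}
\min_{y\ge0}\quad&\sum_{e\in Y\cup\{0\}}\sum_{j\in J}P_{ej}y_{ej}\\
\text{s.t.}\quad&\sum_{e\in Y\cup\{0\}}y_{ej}=D_j\quad\forall j\in J,\qquad\sum_{j\in J}y_{ej}\le K_e\quad\forall e\in Y.
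\end{aligned}\tag{1}
$$

**Definition 1.** The *sales of $X$ against $Y$* are

$$
\sigma(X\mid Y)=\min\Big\{\sum_{e\in X\setminus Y}\sum_{j\in J}y_{ej}\ :\ y\text{ is optimal for }M(X\cup Y)\Big\}.\tag{2}
$$

The minimum resolves ties against the newcomer. Fix a set $I\subseteq E$ of installed sources, which may belong to either firm, and write

$$s(X\mid S)=\sigma(X\mid I\cup S),\qquad s(X)=\sigma(X\mid I).$$

**Assumption 1.** The menu of *plans* is a family $\mathcal P$ of subsets of $E\setminus I$ that contains $\emptyset$ and is closed under unions. Costs satisfy $c(\emptyset)=0$, $c(X)>0$ for $X\ne\emptyset$, and $c(X\cup Y)\le c(X)+c(Y)$.

This covers the multiperiod market of [9]. A customer in (1) is a customer–period pair, and an expansion contributes one source to each period in which it operates. The cost of a plan is the least expansion, opening and maintenance cost needed to carry it out. It is subadditive because two plans can be merged by opening each plant at the earlier of the two dates.

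Multiplying the demands and capacities of each period by a discount factor turns (2) into discounted sales. Finitely many demand scenarios can be weighted in the same way. Identical units that can be built more than once are listed as separate sources.

**Example 1.** Two customers have unit demands, and the outside price is 10. The leader owns a source of capacity 2 with prices $(5,4)$. The competitor owns a source of capacity 1 with prices $(1,2)$. The market assigns customer 1 to the competitor and customer 2 to the leader.

Now the leader adds a source of capacity 1 with prices $(0,9)$. It wins customer 1, and the released capacity of the competitor takes customer 2. Thus a customer who is safe under one plan can be lost under a larger one.

**Definition 2.** A plan $S$ is *$\lambda$-protective* if $s(X\mid S)\le\lambda c(X)$ for every $X\in\mathcal P$.

Let $u=3.5128\ldots$ be the root of $1+2\ln u=u$ that exceeds 1, and set

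$$\kappa=\frac{u^2}{u-1}=4.9108\ldots\tag{3}$$

**Theorem 1.** *Under Assumption 1, for every $\lambda>0$ there is a $\lambda$-protective plan $S$ with*

$$\lambda\,c(S)\le\kappa\,s(S).\tag{4}$$

*In particular, for every budget $B>0$ there is a plan $S$ with $c(S)\le B$ and*

$$s(X\mid S)\le\kappa\,\frac{c(X)}{B}\,D\qquad\forall X\in\mathcal P.\tag{5}$$

The second statement follows from the first by taking $\lambda=\kappa D/B$, since $s(S)\le D$.

The next result concerns the cost of announcing a plan. It does not require the two firms to share a menu.

**Theorem 2.** *Let $R$ be a random subset of $E$, let $S$ be the union of $k$ independent copies of $R$, and let $0<\beta<1$. There is a random variable $\Delta\ge0$, determined by $S$, such that*

$$s(Z\mid S)\le\frac{\mathbb E\,s(Z\mid R)}{1-\beta}+\Delta\qquad\text{for all }Z\subseteq E\text{ simultaneously},$$

*and $\mathbb E\Delta\le(1-\beta)^k\min\{D,\ \mathbb E\,s(R)/\beta\}$.*

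The reply $Z$ may be chosen after seeing $S$, yet the error does not depend on the number of possible replies.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that the plans are all unions of $m$ given disjoint projects, with positive rational costs that add. For rational $\lambda>0$, a randomized algorithm finds a $\lambda$-protective plan $S$ with $\lambda c(S)\le C\,s(S)$ in expected time polynomial in the binary input length.*

## 3. Rational markets as finite groups

### 3.1. Length and rank

Let $p$ be a prime and $A$ a finite abelian $p$-group. Its *length* is $\ell(A)=\log_p|A|$. Its *rank* is the least number of generators, and it satisfies

$$\operatorname{rk}A=\ell(A/pA)=\ell(\{a\in A:pa=0\}).$$

Rank does not increase on passing to a subgroup or a quotient, and it is additive over direct sums. Also, $\operatorname{rk}A\le\operatorname{rk}A'+\operatorname{rk}(A/A')$ for every subgroup $A'$.

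For subgroups $X,Y$ of a finite abelian $p$-group, define

$$d(X,Y)=\operatorname{rk}\big((X+Y)/Y\big)=\operatorname{rk}\big(X/(X\cap Y)\big).$$

By the facts above, $d(X,Y)$ is nondecreasing in $X$ and nonincreasing in $Y$, and

$$d(X+Z,Y)\le d(Z,Y)+d(X,Y+Z).\tag{6}$$

Consequently, $d$ is subadditive in its first argument and satisfies the triangle inequality

$$d(X,Y)\le d(X,Z)+d(Z,Y).\tag{7}$$

### 3.2. The representation

**Proposition 1.** *Choose the unit of volume so that all demands and capacities are integers. There are a prime $p$, a finite abelian $p$-group $G$ of rank at most $D$, and subgroups $H(X)$ for $X\subseteq E$, such that $H(\emptyset)=0$ and*

$$H(X\cup Y)=H(X)+H(Y),\qquad\sigma(X\mid Y)=d\big(H(X),H(Y)\big).$$

*Proof.* Split the customers into $n=D$ unit customers and the sources into unit sources. The transportation polytope and its faces have integral vertices, so the minima in (1) and (2) are attained by integral assignments.

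Replace each infinite price by a number larger than the corresponding outside price. Then scale all prices to integers divisible by $n+1$. Neither operation changes the optimal assignments.

Form a matrix with one column for each unit customer and two kinds of rows:

- Each unit source $e$ has the row $(\xi_{ej}p^{P_{ej}})_j$, where the integers $\xi_{ej}$ are chosen below.
- Each unit customer $j$ has an outside row, with entry $p^{P_{0j}}$ in column $j$ and zeros elsewhere.

Consider any $n$ rows. Their determinant has one term for each assignment that uses exactly those rows. That term is $p^{\text{cost}}$ times a signed monomial in $\xi$, and different assignments give different monomials. Hence the signed monomials of the cheapest assignments sum to a nonzero integer polynomial, which does not depend on $p$.

Choose integers $\xi_{ej}$ at which none of these finitely many polynomials vanishes. Then choose a prime $p$ that divides none of their values. The exponent of $p$ in each $n\times n$ minor is now the least cost of an assignment using its rows.

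Let $G=\bigoplus_j\mathbb Z/p^{P_{0j}}\mathbb Z$, and let $H(X)$ be generated by the rows of the unit sources of $X$. The index of a full-rank sublattice of $\mathbb Z^n$ is the greatest common divisor of the $n\times n$ minors of any generating matrix. Our lattices contain all outside rows, so their indices are powers of $p$. If $v(Y)$ denotes the optimal value of $M(Y)$, it follows that

$$\ell\big(G/H(Y)\big)=v(Y).\tag{8}$$

Both $\sigma(X\mid Y)$ and $d(H(X),H(Y))$ are unchanged when $X$ is replaced by $X\setminus Y$. We may therefore assume that $X$ and $Y$ are disjoint.

Multiply the rows of $X$ by $p$. The exponent of $p$ in each minor grows by the number of rows of $X$ that it contains. This number is at most $n$, while distinct assignment costs differ by at least $n+1$. Therefore

$$\ell\big(G/(H(Y)+pH(X))\big)=v(X\cup Y)+\sigma(X\mid Y).$$

Subtracting (8) for $X\cup Y$ gives

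$$\sigma(X\mid Y)=\ell\left(\frac{H(X)+H(Y)}{H(Y)+pH(X)}\right)=d\big(H(X),H(Y)\big).\qquad\square$$

Thus $\sigma$ inherits monotonicity, subadditivity, (6) and (7), with unions in place of sums. Passing to $G/H(I)$ gives the same representation for $s$, and $s(X)$ is then the rank of the subgroup representing $X$. A change in the unit of volume only rescales $\lambda$, so it does not affect our statements.

## 4. Threshold subgroups

In this section, $G$ is any finite abelian $p$-group.

### 4.1. Three inequalities

**Definition 3.** Let $X$ be a random subgroup of $G$, and let $\beta>0$. A *$\beta$-threshold* of $X$ is a subgroup $U$ that maximizes

$$\mathbb E\,\ell(U\cap X)-\beta\,\ell(U).\tag{9}$$

If $G$ is cyclic, its subgroups form a chain and $U$ is an upper $\beta$-quantile of $X$. This is the threshold of a single voter.

**Proposition 2.** *Let $U$ be a $\beta$-threshold of $X$. Every subgroup $Y$ satisfies*

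$$\mathbb E\,d(U,Y+X)\le(1-\beta)\,d(U,Y),\tag{10}$$

$$\mathbb E\,d(Y+X,U)\ge(1-\beta)\,d(Y,U)+\mathbb E\,d(X,U),\tag{11}$$

$$\mathbb E\,d(Y,X)\ge(1-\beta)\,d(Y,U).\tag{12}$$

*Moreover, $\mathbb E\,d(X,U)\le\beta\operatorname{rk}G$.*

*Proof.* Let $U^-=pU+(U\cap Y)$, so that $\ell(U/U^-)=d(U,Y)$. Comparing $U$ with $U^-$ in (9) gives

$$\mathbb E\big[\ell(U\cap X)-\ell(U^-\cap X)\big]\ge\beta\,d(U,Y).$$

The subgroup $pU+(U\cap(Y+X))$ contains $U^-+(U\cap X)$. Hence

$$d(U,Y+X)\le\ell\big(U/(U^-+(U\cap X))\big)=d(U,Y)-\big[\ell(U\cap X)-\ell(U^-\cap X)\big].$$

Taking expectations proves (10).

For a subgroup $Z$, let $Z^+=\{g\in Z+U:pg\in U\}$. Then $\ell(Z^+/U)=d(Z,U)$. Since $U\subseteq Y^+$, the modular law gives

$$(Y^+\cap X)+U=Y^+\cap(X+U)=Y^+\cap X^+.$$

Therefore $\ell(Y^+\cap X)-\ell(U\cap X)=\ell((Y^+\cap X^+)/U)$. Comparing $U$ with $Y^+$ in (9) yields

$$\mathbb E\,\ell\big((Y^+\cap X^+)/U\big)\le\beta\,d(Y,U).\tag{13}$$

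Because $(Y+X)^+$ contains $Y^++X^+$,

$$d(Y+X,U)\ge d(Y,U)+d(X,U)-\ell\big((Y^+\cap X^+)/U\big).$$

Together with (13), this proves (11).

The group $Y^+/(Y^+\cap X^+)$ is annihilated by $p$ and embeds in $(Y+X+U)/(X+U)$. Its length is therefore at most $d(Y,X+U)\le d(Y,X)$. Thus

$$d(Y,U)\le d(Y,X)+\ell\big((Y^+\cap X^+)/U\big),$$

and (13) proves (12).

Finally, (11) with $Y=G$ gives $\mathbb E\,d(X,U)\le\beta\,d(G,U)\le\beta\operatorname{rk}G$. $\square$

*Proof of Theorem 2.* Represent $s$ as in Section 3.2, and identify sets of sources with their subgroups. Let $U$ be a $\beta$-threshold of $R$, and put $\Delta=d(U,S)$. By (7) and (12), every $Z$ satisfies

$$d(Z,S)\le d(Z,U)+\Delta\le\frac{\mathbb E\,d(Z,R)}{1-\beta}+\Delta.$$

Applying (10) once for each copy of $R$ gives $\mathbb E\Delta\le(1-\beta)^k\operatorname{rk}U$. We have $\operatorname{rk}U\le D$. In addition, (7) and (10) with $Y=0$ give

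$$\operatorname{rk}U\le\mathbb E\,d(U,R)+\mathbb E\operatorname{rk}R\le(1-\beta)\operatorname{rk}U+\mathbb E\,s(R).$$

Hence $\operatorname{rk}U\le\mathbb E\,s(R)/\beta$. $\square$

### 4.2. Thresholds in equilibrium

Proposition 2 bounds $d(X,U)$ on average over $X$. We now choose the distribution of $X$ so that a bound holds for every plan. This step plays the role of the Lindahl equilibrium in [16, 17].

**Proposition 3.** *Let $X_1,\dots,X_m$ be subgroups of $G$, and let $\alpha_1,\dots,\alpha_m>0$. Suppose that $\operatorname{rk}X_i>\alpha_i$ for some $i$. There are a distribution $\mu$ on the indices, a distribution $\nu$ on subgroups, and a number $0<N\le\operatorname{rk}G$ such that, with $\beta=\mathbb E_\mu\alpha_i/N$:*

1. *Every $U$ in the support of $\nu$ is a $\beta$-threshold of $X_i$, where $i\sim\mu$.*
2. *$\mathbb E_\nu\,d(X_i,U)\le\alpha_i$ for every $i$.*
3. *$\mathbb E_\mu\mathbb E_\nu\,d(X_i,U)=\beta N$.*

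*Proof.* Let $r_0=1/\operatorname{rk}G$, and choose $r_1>\max\{r_0,1/\min_i\alpha_i\}$. Consider the following finite game.

- Player 1 chooses $i$ and receives $d(X_i,U)-\alpha_i$.
- Player 2 chooses $U$ and receives $\ell(U\cap X_i)-r\alpha_i\,\ell(U)$.
- Player 3 chooses $r\in\{r_0,r_1\}$ and receives $r\,(d(X_i,U)-\alpha_i)$.

Every finite game has an equilibrium in independent mixed strategies [14]. Let $\mu$ and $\nu$ be the equilibrium strategies of players 1 and 2, and let $N=1/\mathbb E\,r$. Then $0<N\le\operatorname{rk}G$. The expected payoff of player 2 from choosing $U$ is (9), which proves item 1.

Let $w$ be the equilibrium payoff of player 1. We show that $w=0$.

If $w>0$, player 3 chooses $r_0$. Proposition 2 then gives $\mathbb E_\mu\mathbb E_\nu\,d(X_i,U)\le\beta\operatorname{rk}G=\mathbb E_\mu\alpha_i$, so $w\le0$, a contradiction.

If $w<0$, player 3 chooses $r_1$, so $\beta>1$. The only maximizer of (9) is then $U=0$. Player 1 can obtain $\max_i(\operatorname{rk}X_i-\alpha_i)>0$, again a contradiction.

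Thus $w=0$, which is item 3. Item 2 holds because player 1 has no profitable deviation. $\square$

## 5. Existence of protective plans

**Proposition 4.** *Let $X_1,\dots,X_m$ be subgroups of a finite abelian $p$-group, with costs $c_i>0$. There is a set $T$ of indices such that $S=\sum_{i\in T}X_i$ satisfies*

$$d(X_i,S)\le c_i\quad\forall i,\qquad\sum_{i\in T}c_i\le\kappa\operatorname{rk}S.$$

*Proof.* We use induction on the number of indices with $X_i\ne0$, over all groups and all costs. If $\operatorname{rk}X_i\le c_i$ for every $i$, take $T=\emptyset$. This includes the base case.

Otherwise, put $\theta=1-1/u$ and $q=1/u^2$. By (3) and the definition of $u$,

$$\kappa=\frac u\theta,\qquad1+\ln\frac1q=u,\qquad\frac1{\theta q}=\kappa u.\tag{14}$$

Apply Proposition 3 with $\alpha_i=\theta c_i$ to obtain $\mu$, $\nu$, $N$ and $\beta$. Write $c(T)=\sum_{i\in T}c_i$.

**Step 1.** *We define a deficit that decreases under sampling.*

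Let $N^*=\max\{N,\mathbb E_\nu\operatorname{rk}U\}$. For a subgroup $Y$, set

$$f(Y)=\mathbb E_\nu\,d(U,Y),\qquad g(Y)=\begin{cases}\mathbb E_\nu\,d(Y,U)&\text{if }N^*=N,\\ N^*-f(Y)&\text{otherwise,}\end{cases}$$

$$z(Y)=\theta f(Y)+(1-\theta)\big(N^*-g(Y)\big).$$

Here $f$ measures the part of the threshold that remains unmet, and $g$ will be a lower bound on sales.

By (10), $\mathbb E_\mu f(Y+X_i)\le(1-\beta)f(Y)$. The same inequality holds for $N^*-g$. In the first case this follows from (11) and item 3 of Proposition 3. In the second case $N^*-g=f$. Hence

$$\mathbb E_\mu\,z(Y+X_i)\le(1-\beta)\,z(Y).$$

Since $\beta\ge\theta\,\mathbb E_\mu c_i/N^*$, whenever $z(Y)>0$ there is an index $i$ with

$$z(Y+X_i)\le\Big(1-\frac{\theta c_i}{N^*}\Big)z(Y).\tag{15}$$

**Step 2.** *We reduce the deficit and bound the cost of doing so.*

Start from $Y=0$, and add subgroups satisfying (15) until $z(Y)\le qN^*$. The deficit strictly decreases, so no index is repeated and the process stops. Let $T_1$ be the chosen indices and $S_1$ the sum of their subgroups.

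Since $g(0)=0$ and $0\le f(0)\le N^*$, we have

$$qN^*<(1-\theta)N^*\le z(0)\le N^*.$$

In particular, at least one nonzero subgroup is chosen.

Define an increasing concave function on the real line by

$$F(x)=\begin{cases}\dfrac{x}{\theta q}&\text{if }x\le qN^*,\\[2mm]\dfrac{N^*}\theta\Big(1+\ln\dfrac x{qN^*}\Big)&\text{if }x\ge qN^*.\end{cases}$$

For $x>qN^*$, its derivative is $N^*/(\theta x)$. By concavity and (15), adding $X_i$ lowers $F(z(Y))$ by at least $c_i$. This also holds for the last addition, however far it overshoots.

By (14), $F(z(0))\le F(N^*)=\kappa N^*$ and $F(z(S_1))=\kappa u\,z(S_1)$. Therefore

$$c(T_1)\le\kappa N^*-\kappa u\,z(S_1)=\kappa\,g(S_1)-\kappa(u-1)f(S_1).\tag{16}$$

**Step 3.** *We apply the induction hypothesis to the unmet part of the threshold.*

For each $U$ in the support of $\nu$, define

$$G^U=(U+S_1)/S_1,\qquad X_i^U=\big((X_i\cap U)+S_1\big)/S_1.$$

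The subgroup $X_i^U$ is zero whenever $X_i=0$ or $i\in T_1$. We claim that there is one index set $T_2$ such that the subgroups $S_2^U=\sum_{i\in T_2}X_i^U$ satisfy

$$\mathbb E_\nu\,d(X_i^U,S_2^U)\le\frac{c_i}{u}\quad\forall i,\qquad c(T_2)\le\kappa u\,h,\quad\text{where }h=\mathbb E_\nu\operatorname{rk}S_2^U.\tag{17}$$

Suppose first that the probabilities of $\nu$ are rational, with common denominator $L$. Take the direct sum of $L\nu(U)$ copies of each $G^U$. Give index $i$ the corresponding direct sum of the $X_i^U$ and the cost $Lc_i/u$. This instance has fewer nonzero subgroups, so the induction hypothesis gives (17).

In general, approximate $\nu$ by rational distributions on its support. Some index set $T_2$ occurs infinitely often, and (17) passes to the limit. Since $S_2^U\subseteq G^U$, we also have $h\le f(S_1)$.

Let $T=T_1\cup T_2$ and $S=\sum_{i\in T}X_i$. Put

$$V^U=S_1+\sum_{i\in T_2}(X_i\cap U).$$

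Then $V^U\subseteq S$ and $V^U/S_1=S_2^U$. By (7) and monotonicity,

$$d(X_i,S)\le d(X_i,X_i\cap U)+d(X_i\cap U,V^U)=d(X_i,U)+d(X_i^U,S_2^U).$$

Averaging over $\nu$ gives $d(X_i,S)\le\theta c_i+c_i/u=c_i$.

**Step 4.** *We show that $\operatorname{rk}S\ge g(S_1)+h$.*

Fix $U$, and write $V=V^U$ and $W=S_1+U$, so that $S_1\subseteq V\subseteq W$. Let

$$\eta=\ell\big((S_1+pW)/pW\big).$$

Since $pV\subseteq pW$, the group $(S_1+pV)/pV$ maps onto $(S_1+pW)/pW$. Hence

$$\operatorname{rk}S\ge\ell(V/pV)=\ell\big(V/(S_1+pV)\big)+\ell\big((S_1+pV)/pV\big)\ge\operatorname{rk}S_2^U+\eta.$$

We bound $\eta$ in two ways. The group $(S_1+pW)/pW$ maps onto $W/(U+pW)$, so $\eta\ge d(S_1,U)$. Also,

$$\eta=\operatorname{rk}W-\operatorname{rk}(W/S_1)\ge\operatorname{rk}U-d(U,S_1).$$

Thus $\mathbb E_\nu\eta\ge g(S_1)$ in both cases of the definition of $g$. This proves the claim of Step 4.

Finally, (16), (17) and $h\le f(S_1)$ give

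$$c(T)\le\kappa\,g(S_1)-\kappa(u-1)h+\kappa uh=\kappa\big(g(S_1)+h\big)\le\kappa\operatorname{rk}S.\qquad\square$$

*Proof of Theorem 1.* Represent $s$ as in Section 3.2. Apply Proposition 4 to the subgroups of all nonempty plans $X$, with costs $\lambda c(X)$. By Assumption 1, the union $S$ of the selected plans is a plan, and its cost is at most the sum of their costs. The two conclusions of Proposition 4 say that $S$ is $\lambda$-protective and satisfies (4). $\square$

## 6. Algorithm: Sampling from entry games

The group in Proposition 1 can be very large. The algorithm never constructs it. It only evaluates $s(X\mid S)$, which takes two linear programs, and the group enters the analysis through Theorem 2.

We work under the hypotheses of Theorem 3. Number the projects $1,\dots,m$ and identify a plan with its set of projects. After multiplying the costs $c_i$ by $\lambda$, we may assume that $\lambda=1$. By subadditivity, $S$ is protective as soon as $s(i\mid S)\le c_i$ for every project $i$.

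### 6.1. Computing a protective lottery

**Proposition 5.** *Let $S$ satisfy $s(i\mid S)\le mc_i$ for all $i$. Let $\tau,\varepsilon\in(0,1]$ be rational, and let $A=\{i:s(i\mid S)>\tau c_i\}$. In expected time polynomial in the input length and $1/\varepsilon$, one can compute a list of subsets of $A$ whose uniformly random member $R$ satisfies*

$$\mathbb E\,s(X\mid S\cup R)\le(\tau+\varepsilon)\,c(X)\quad\forall X\in\mathcal P,\tag{18}$$

$$\tau\,\mathbb E\,c(R)\le\mathbb E\,s(R\mid S)+\varepsilon\,c(A).\tag{19}$$

*Proof.* Treat each $i\in A$ as a player who either enters or stays out. Staying out pays zero. If $R$ is the set of entrants, entering pays

$$\varphi_i(R)=\frac{s\big(i\mid S\cup(R\setminus\{i\})\big)}{c_i}-\tau\in[-1,m].$$

Let the players use randomized exponential weights independently for $L$ rounds. For two actions with payoffs in $[-1,m]$, the average regret against any opponent is $O\big(m\sqrt{\ln(2/\zeta)/L}\big)$ with probability at least $1-\zeta$ [3, Corollary 4.2].

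Thus $L=O(m^2\varepsilon^{-2}\ln(4m))$ rounds make every average regret at most $\varepsilon$ with probability at least $1/2$. The regrets can be checked, and the run is repeated on failure. The list consists of the $L$ sets of entrants.

The regret against always entering gives $\mathbb E[\mathbf 1_{i\notin R}\,\varphi_i(R)]\le\varepsilon$. Since $s(i\mid S\cup R)=0$ for $i\in R$, this proves (18) for each project in $A$. Projects outside $A$ satisfy (18) by monotonicity, and subadditivity extends it to plans.

The regret against always staying out gives $\mathbb E[\mathbf 1_{i\in R}\,\varphi_i(R)]\ge-\varepsilon$. Moreover,

$$\sum_{i\in R}s\big(i\mid S\cup(R\setminus\{i\})\big)\le s(R\mid S).$$

Indeed, in an optimal assignment attaining the right-hand side, each project sells at least its term on the left. Multiplying the regret inequalities by $c_i$ and summing proves (19). $\square$

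### 6.2. Reaching a protective plan

For $t\ge1$, let

$$\gamma_t=\frac1{12t(t+1)},\qquad\lambda_t=\frac12-\frac1{4t},\qquad k_t=\Big\lceil\frac1{\gamma_t}\ln\frac4{\gamma_t^3}\Big\rceil.$$

Then $\lambda_{t+1}=\lambda_t+3\gamma_t$ and $\sum_t\gamma_t=1/12$. Fix an integer

$$C\ge65+\sum_{t\ge1}2^{4-t}k_t/\gamma_t^2.$$

The series converges. This constant is far larger than $\kappa$, and we have not tried to optimize it.

**Step 1:** Set $S_0=\{i:s(i)>mc_i\}$. If $S_0$ is protective, return it.

**Step 2:** Apply Proposition 5 to $S_0$ with $\tau=1/8$ and $\varepsilon=1/(8m)$. Let $i^*$ maximize $s(i\mid S_0)$ over $A$. Among the sets $R\cup\{i^*\}$ with $R$ in the list, choose $Q$ to maximize $64\,s(Q\mid S_0)-c(Q)$. Set $S_1=S_0\cup Q$, define $\delta_t=2^{3-t}s(S_1)$ for all $t\ge1$, and set $t=1$.

**Step 3:** While $\delta_t>\frac12\min_ic_i$, apply Proposition 5 to $S_t$ with $\tau=\lambda_t+\gamma_t$ and $\varepsilon=\gamma_t/m$. Form $S_{t+1}$ by adding $k_t$ independent draws from the list, and increase $t$.

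**Step 4:** If $S_t$ is protective and $c(S_t)\le C\,s(S_t)$, return it. Otherwise, go back to Step 2.

*Proof of Theorem 3.* Step 1 ensures the hypothesis of Proposition 5 in every later call. It also gives

$$c(S_0)\le\frac1m\sum_{i\in S_0}s(i)\le s(S_0).$$

Hence every returned plan has the required properties. The number of rounds in Step 3 is polynomial in the input length, so each attempt takes expected polynomial time. It remains to show that an attempt succeeds with probability at least $5/6$.

In Step 2, let $\delta=\mathbb E\,s(R\mid S_0)+s(i^*\mid S_0)$. Every $i\in A$ has $c_i\le8\,s(i^*\mid S_0)$. Therefore $\varepsilon c(A)\le s(i^*\mid S_0)$, and (19) gives $\mathbb E\,c(R)\le8\delta$.

The set $R\cup\{i^*\}$ thus has expected cost at most $16\delta$ and expected sales at least $\delta/2$ against $S_0$. Consequently,

$$64\,s(Q\mid S_0)\ge c(Q)+16\delta.$$

Since $s(Q\mid S_0)\le s(S_1)$, we obtain $\delta\le\delta_1$ and $c(S_1)\le65\,s(S_1)$. By (6) and (18), every plan $X$ has $s(X\mid S_0)\le\delta+c(X)/4$. So the following invariant holds for $t=1$:

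$$s(X\mid S_t)\le\lambda_t\,c(X)+\delta_t\qquad\forall X\in\mathcal P.\tag{20}$$

Suppose that (20) holds at the start of round $t$. Every $i\in A$ then has $c_i<\delta_t/\gamma_t$, so $\varepsilon c(A)\le\delta_t$. From (19) and (20),

$$\mathbb E\,c(R)\le2\delta_t/\gamma_t,\qquad\mathbb E\,s(R\mid S_t)\le2\delta_t/\gamma_t.$$

Apply Theorem 2 with $\beta=\gamma_t$ and with the sources of $S_t$ added to $I$. Using (18), every plan $X$ satisfies

$$s(X\mid S_{t+1})\le\frac{\lambda_t+2\gamma_t}{1-\gamma_t}\,c(X)+\Delta\le\lambda_{t+1}c(X)+\Delta,$$

where

$$\mathbb E\Delta\le e^{-\gamma_tk_t}\,\frac{2\delta_t}{\gamma_t^2}\le\frac{\gamma_t\delta_t}2.$$

By Markov's inequality, (20) fails for $t+1$ with probability at most $\gamma_t$. By the same inequality, the cost added in the round exceeds $2k_t\delta_t/\gamma_t^2$ with probability at most $\gamma_t$.

The probability of any failure is therefore at most $2\sum_t\gamma_t=1/6$. If none occurs, (20) and the stopping rule give $s(i\mid S_t)\le c_i$ for all $i$. The total cost is then at most $C\,s(S_1)\le C\,s(S_t)$. $\square$

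## 7. Consequences for competitive planning

### 7.1. Deterring expansion

We return to the profit objectives of [9], with margins measured per unit of discounted volume. A source that the leader has built cannot be built again, although a separately listed copy can.

**Assumption 2.** There are constants $\pi_{\mathcal L},\pi_{\mathcal C},\rho>0$ such that:

- The leader earns at least $\pi_{\mathcal L}$ per unit sold from her new sources.
- The competitor earns at most $\pi_{\mathcal C}$ per unit sold from his new sources. Each of his installed sources has a nonnegative margin that does not depend on the customer.
- Each of his expansions is a plan $X\in\mathcal P$, whose cost $c_{\mathcal C}(X)$ to him satisfies $c_{\mathcal C}(X)/\pi_{\mathcal C}\ge\rho\,c(X)/\pi_{\mathcal L}$.

Thus $\rho$ is the leader's advantage in the ratio of investment to margin.

In the *Strategically Optimistic* model of [9], a reaction with a given market assignment is rational if every deviation admits an optimal market assignment that pays the competitor no more. When the market's optimum is always unique, this is ordinary optimality.

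**Corollary 1.** *Under Assumptions 1 and 2, there is a plan $S$ such that, for every optimal assignment $y$ of $M(I\cup S)$:*

1. *Not expanding, together with $y$, is a Strategically Optimistic rational reaction.*
2. *The sources of $S$ earn at least $(\rho/\kappa)\,c(S)$ in $y$.*

*In particular, if $\rho\ge\kappa$, every expansion can be deterred by capacity that earns back its cost.*

*Proof.* Apply Theorem 1 with $\lambda=\rho/\pi_{\mathcal L}$. The sources of $S$ earn at least $\pi_{\mathcal L}s(S)$, so (4) gives item 2.

Let $X$ be an expansion of the competitor, and let $y'$ be an optimal assignment of $M(I\cup S\cup X)$ that attains $s(X\mid S)$. Decompose the flow $y'-y$ conformally into cycles and paths. Each path runs from a supplier whose load rises to one whose load falls. A source in $X\setminus S$ carries no flow in $y$, so it occurs only as the start of a path.

Let $\psi$ be the sum of the components that avoid $X\setminus S$. Then $y+\psi$ is feasible for $M(I\cup S)$, so $\psi$ has nonnegative cost. The assignment $y'-\psi$ is feasible for $M(I\cup S\cup X)$ and costs no more than $y'$, so it is optimal.

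In this assignment, $X\setminus S$ sells $s(X\mid S)$, and no other source sells more than in $y$. The competitor's gain is therefore at most

$$\pi_{\mathcal C}\,s(X\mid S)-c_{\mathcal C}(X)\le\pi_{\mathcal C}\,\rho\,c(X)/\pi_{\mathcal L}-c_{\mathcal C}(X)\le0.\qquad\square$$

If the leader has installed plants, part of the earnings of $S$ may be diverted from them.

The treatment of ties matters. Suppose that there is one customer and that arbitrarily many identical sources can each serve the whole demand. If ties favor the competitor, any copy left unbuilt takes the entire market.

### 7.2. Planning without a model of the competitor

The next result needs no relation between the menus of the two firms. Split the installed sources by ownership as $I=I_{\mathcal L}\cup I_{\mathcal C}$. If the leader builds $S$ and the competitor adds sources $Z$, the leader sells at least

$$\operatorname{Sales}(S,Z)=\sigma(I_{\mathcal L}\cup S\mid I_{\mathcal C}\cup Z).$$

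**Corollary 2.** *Under Assumption 1, let $b,\varepsilon>0$. There is a plan $S$ of cost at most $\kappa b/\varepsilon$ such that, for every finite set $Z$ of additional sources with arbitrary capacities and prices,*

$$\operatorname{Sales}(S,Z)\ge\max_{O\in\mathcal P,\ c(O)\le b}\operatorname{Sales}(O,Z)-\varepsilon D.$$

*Proof.* Take $S$ from (5) with $B=\kappa b/\varepsilon$. Monotonicity and (6) also hold in the market enlarged by $Z$. They give

$$\operatorname{Sales}(O,Z)\le\operatorname{Sales}(S,Z)+\sigma(O\mid I\cup S\cup Z)\le\operatorname{Sales}(S,Z)+s(O\mid S).$$

The last term is at most $\varepsilon D$. $\square$

The benchmark may be chosen after seeing $Z$, while $S$ is chosen with no knowledge of the competitor's options. In terms of sales, extra investment can therefore replace anticipation, much as an extra bidder replaces optimal design in the auction theorem of Bulow and Klemperer [2].

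The order $1/\varepsilon$ is necessary. Take $n$ unit customers, each reachable from its own source of cost $b=1$. A plan of cost less than $n$ omits one source. If $Z$ undercuts all the others, the plan sells nothing, while the omitted source would sell $D/n$.

### 7.3. Five plans, and independent customers

The bound of Song, Nguyen and Lin [17] for small committees also survives capacity limits.

**Corollary 3.** *Let $\mathcal F$ be any family of subsets of $E\setminus I$, let $k\ge1$, and let $0<\beta<1$. Some union $S$ of at most $k$ members satisfies*

$$s(X\mid S)\le\big(\beta+(1-\beta)^k\big)D\qquad\forall X\in\mathcal F.$$

*In particular, five members suffice to hold every member below half of the demand.*

*Proof.* If $s(X)\le\beta D$ for all $X\in\mathcal F$, take $S=\emptyset$. Otherwise, apply Proposition 3 with every $\alpha_i=\beta D$. Since $N\le D$, the resulting threshold parameter is at least $\beta$.

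By (10), some $k$ draws from $\mu$ have a sum $S$ with $\mathbb E_\nu\,d(U,S)\le(1-\beta)^kD$. Now use (7) and item 2 of Proposition 3. For $k=5$ and $\beta=1/3$, the bound is $113D/243<D/2$. $\square$

In the budgeted social choice model of [16], $n$ voters rank a finite set of outcomes. A null outcome has cost zero and is ranked last, and all other costs are positive. Any two outcomes can be merged, at subadditive cost, into one that every voter weakly prefers to both.

**Corollary 4.** *In this model, for every $B>0$ there is an outcome of cost at most $B$ to which each outcome $o$ is strictly preferred by at most $\kappa n\,c(o)/B$ voters.*

*Proof.* Encode the ranking of voter $j$ by levels $h_j(o)\in\{0,\dots,L\}$, with level zero for the null outcome. In $(\mathbb Z/2^L\mathbb Z)^n$, let $X_o$ be the direct sum of the coordinate subgroups of orders $2^{h_j(o)}$.

Then $d(X_o,\sum_{o'\in T}X_{o'})$ counts the voters who strictly prefer $o$ to the null outcome and to every member of $T$. Apply Proposition 4 to the non-null outcomes with costs $\kappa n\,c(o)/B$, and merge the selected outcomes. The group has rank at most $n$, so the merged outcome costs at most $B$. $\square$

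**Instance 1.** *The constant in Theorem 1 cannot be smaller than 2.* This bound is known for voters [12], and a cyclic instance shows it here.

Take $n\ge3$ unit customers and $n$ sources, each of capacity $n$ and cost 1, with additive costs. Set $P_{ej}=(e-j)\bmod n$ and $P_{0j}=n$. Each source sells $n$ units on its own, and source $e-1$ (modulo $n$) undercuts source $e$ at $n-1$ customers.

For $\lambda=n-2$, a protective plan therefore needs at least two sources. Hence $\lambda c(S)/s(S)\ge2-4/n$.

## 8. Conclusions and future work

In a cost-minimizing market with subadditive investment costs and ties resolved against the newcomer, the disadvantage of revealing a plan is bounded by an absolute constant. The leader can cap the sales per unit invested of every plan on her menu, while her own sales per unit invested stay within a factor 4.911 of that cap. Capacity limits make the customers interdependent, yet the bound equals the best one known for independent customers with unit costs.

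These are guarantees on sales and deterrence; they do not determine the plan of maximum net present value in the trilevel program. Several questions remain open. We have located the best constant in Theorem 1 only within $[2,\kappa]$, and the constant of the algorithm is much larger. It would also be useful to know whether the results hold for all markets with gross substitutes, where a group representation need not exist, or when firms set prices after investing.
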